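# Minimum-Area Simplification of Polylines with Free Joints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the area between a polyline and its simplification is the min-sum counterpart of classical curve simplification. We consider the version in which the output shares its endpoints with the input and has at most $k$ joints, placed anywhere. Both curves may cross themselves, and the area between them is the least area swept by a homotopy. For rational input we present a fully polynomial-time approximation scheme in the plane and a polynomial-time approximation scheme in every fixed dimension. Neither uses extra joints. We also show that the planar problem is NP-hard, even for $x$-monotone input in which vertical links are allowed. This answers a question of Aronov, Asano, Katoh, Mehlhorn, and Tokuyama.

## 1 Introduction

Curve simplification replaces a polygonal curve (*polyline*) by a nearby one with fewer vertices. It is a routine operation in cartography, graphics, and the processing of trajectories. Most of its theory measures the error by a largest distance, as in the Hausdorff and Fréchet metrics; see [10]. One narrow spike in the input can then dictate the output. The min-sum alternative is the *area* between the two curves, which also drives the popular heuristic of Visvalingam and Whyatt [13].

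Aronov *et al.* [1] studied min-sum fitting of a finite point set by an $x$-monotone polyline with $k$ joints, and gave a fully polynomial-time approximation scheme (FPTAS). They asked what happens when the input is a curve and the error is the area. They observed that this is a shortest path problem if the output must reuse the vertices or supporting lines of the input, and left the unrestricted case open. The algorithms for area criteria of Bose *et al.* [4] and Daneshpajouh *et al.* [8] also choose the joints among the input vertices. This restriction can cost an unbounded factor. If the corner of a right angle with unit legs is cut off at distance $t$, one free joint achieves error $t^2/2$, whereas every input vertex gives error $\Omega(t)$.

For the graphs of two functions $f$ and $g$, the area between the curves is $\int|f-g|$. For general curves, Chambers and Wang [6] proposed the least area swept by a homotopy, and computed it for two simple curves in the plane or on a surface. Nie [12] gave a polynomial-time algorithm for self-intersecting planar curves; see also [7, 9]. These algorithms compare two given curves. We know of no earlier approximation guarantee when the second curve is unknown and its joints are free.

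In this paper, the input is a polyline $P$ with rational coordinates. Let $z_{\mathrm{opt}}$ be the infimum of the homotopy area between $P$ and a polyline with the same endpoints and at most $k$ joints. Neither curve is required to be simple. In the plane, we compute such a polyline with error at most $(1+\epsilon)z_{\mathrm{opt}}$ in time polynomial in $1/\epsilon$ and the bit length of the input (Theorem 4.2). If $P$ is $x$-monotone, the output can be made $x$-monotone, with vertical links allowed in both curves. The exact problem is NP-hard already for such input (Theorem 4.5). In any fixed dimension, we obtain the same error bound in polynomial time for each fixed $\epsilon$ (Theorem 5.4).

Why is a curve harder to handle than a point set? In [1], each link is moved until its line passes through two of a few *portals*, placed at geometrically spaced heights above and below the data points. A curve offers no finite set of places at which the error is measured. A uniform grid does not help, because $z_{\mathrm{opt}}$ can be exponentially small compared with the size of $P$. Moreover, the output may run far from $P$ and return at almost no cost, and parts of $P$ may cancel each other, so the error is not a sum over links. Our main step removes spikes and bumps from a near-optimal output without adding a joint. After this, geometrically spaced portals work again, in any fixed dimension (Theorem 3.5). We then search for the output and the homotopy together.

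## 2 Preliminaries

A polyline is a finite sequence of points in $\mathbb R^d$, its *vertices*. Consecutive vertices span *links*, and the vertices other than the first and last are *joints*. The dimension $d$ is fixed, and constants in $O(\cdot)$ may depend on it.

A *filling* of a closed polyline $\Gamma$ is a piecewise linear map $u$ from a disk $D$ to $\mathbb R^d$ that runs once along $\Gamma$ on $\partial D$, possibly with pauses. Lengths and areas of subsets of $D$ are always measured in the image, with multiplicity. Let $A(\Gamma)$ be the infimum of the areas of fillings; piecewise smooth maps give the same infimum. The *homotopy area* between polylines $P,Q$ with common endpoints is $A(P,Q)=A(PQ^{-1})$. It satisfies the triangle inequality, since fillings can be glued.

Given $P$ with $n$ vertices and an integer $k$, we wish to minimize $A(P,Q)$ over polylines $Q$ with at most $k$ joints. We write $B$ for the bit length of the input, and assume $0<\epsilon<1$.

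We often *slice* a filling by a function $\varphi$ that is either the coordinate along a unit vector or the distance from a point. For all but finitely many $t$, the set $\{\varphi\circ u=t\}$ consists of disjoint closed curves and *arcs*, and each point of $\partial D$ at level $t$ is an end of exactly one arc. We use only such levels. Arcs do not meet, so their ends do not interleave on $\partial D$. The coarea inequality gives, for every region $\Omega\subseteq D$,

$$\int \operatorname{length}\big(\Omega\cap\{\varphi\circ u=t\}\big)\,dt\le \operatorname{area}(\Omega). \tag{1}$$

A curve of length $l$ can be *straightened* to its chord at an area cost of at most $l^2/2$, by coning from one end. Also, if $\perp$ denotes the component orthogonal to any fixed line, the triangle spanned by vectors $v,w$ has area

$$\tfrac12|v\wedge w|\le\tfrac12\big(|v||w_\perp|+|v_\perp||w|\big). \tag{2}$$

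Our algorithms represent fillings as follows. A *move* inserts or deletes a joint. Its cost is the area of the triangle formed by that joint and its neighbors. A *reduction* is built by three rules:

1. A link reduces to itself, and a single vertex $v$ reduces to $(v,v)$.
2. If consecutive polylines $\Gamma_1,\Gamma_2$ reduce to $C_1,C_2$, then $\Gamma_1\Gamma_2$ reduces to $C_1C_2$.
3. If $\Gamma$ reduces to $C$, it reduces to any polyline obtained from $C$ by a move.

The *cost* of a reduction is the total cost of its moves, and its *size* is the number of rule applications. Its *width* is the largest number of vertices in the result of a rule. A *contraction* of a closed polyline, read from any of its vertices $v$, is a reduction to $(v,v)$. It describes a filling whose area equals its cost.

**Lemma 2.1** *If a subdivision $\Gamma'$ of $\Gamma$ has a contraction of width $M$ and size $T$, then $\Gamma$ has one of the same cost, width at most $M+4$, and size $O(T)$. Every added triangle has its vertices among those of $\Gamma'$ and lies on a link of $\Gamma$.*

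*Proof:* For a vertex $v$ of $\Gamma'$, let $\hat v$ be the last vertex of $\Gamma$ at or before it. Whenever $\Gamma'[v,w]$ reduces to $C$, we reduce $\Gamma[\hat v,\hat w]$ to $(\hat v,C,\hat w)$. Rule 1 needs two insertions within a link. Rule 2 creates a subsequence $w,\hat w,w$, which two free deletions turn into $w$. Rule 3 is unchanged, and two free deletions finish the contraction. □

The next algorithm extends the dynamic program for minimum-area triangulation [3] to a partly unknown boundary.

**Lemma 2.2** *Let $W$ be a finite set of rational points containing the vertices of $P$. Consider all $Q$ with at most $k$ joints and all contractions of $PQ^{-1}$ with vertices in $W$, width at most $M$, and size at most $T$. We can find one whose cost is within $\gamma$ of the minimum in time polynomial in $|W|^M$, $T$, $k$, $\log(1/\gamma)$, and the bit length of the data.*

*Proof:* Form an acyclic graph consisting of the path $P$, followed by $k$ layers of copies of $W$, followed by a sink located at the first vertex of $P$. Join the end of $P$ and every layer node to all nodes of the next layer and to the sink. The source-to-sink paths are exactly the candidates $PQ^{-1}$. In two copies of this graph placed in series, their cyclic shifts are the paths from a node to its copy.

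For nodes $\nu,\nu'$, a polyline $C$ with at most $M$ vertices in $W$, and $t\le T$, record the least cost of a reduction of size $t$ of some path from $\nu$ to $\nu'$ to $C$. The three rules compute this table in order of increasing $t$. Triangle areas are rounded up to precision $\gamma/T$. □

We first delete joints of $P$ as long as some deletion has cost zero. If at most $k$ joints remain, we are done. From now on more than $k$ remain, and no two consecutive links are collinear.

**Lemma 2.3** *$z_{\mathrm{opt}}\ge 2^{-\mathrm{poly}(B)}$.*

*Proof:* Scale $P$ to have integer coordinates. Choose $g=(1,j,\dots,j^{d-1})$, with an integer $1\le j\le dn$, that is orthogonal to no link. For each link, the range of $\langle g,\cdot\rangle$ contains an interval $[m,m+1]$ with $m$ an integer. Given a filling of $PQ^{-1}$ of area $a$, pick a level in each window $m+[2i-1,2i]/(2k+5)$, for $1\le i\le k+2$. By (1), we can do so with all arcs of length at most $\sigma=(2k+5)|g|a$. The lines of consecutive links of $P$ meet at angles of at least $2^{-\mathrm{poly}(B)}$. Suppose that $\sigma$ is smaller than these angles by a large multiple of $(k+1)|g|$.

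If some chosen arc has both ends on $P$, take one whose ends bound a minimal subpath of $P$. This subpath meets no chosen level in its interior, so it contains no whole link. Its ends therefore lie on consecutive links, at distance at least $1/((2k+5)|g|)$ from their common joint. They are more than $\sigma$ apart, which is impossible.

Thus all chosen arcs from $P$ end on $Q$, in order. For each link of $P$, two of its $k+2$ arcs end on the same link of $Q$. The lines of these two links form an angle of $O((k+1)|g|\sigma)$. Consecutive links of $P$ therefore receive different links of $Q$, in increasing order. Hence $P$ has at most $k+1$ links, a contradiction. □

Since also $z_{\mathrm{opt}}\le n\operatorname{diam}(P)^2$, we can try polynomially many powers of two and keep the cheapest contraction found. We may thus assume that we know a number $z$ with $z_{\mathrm{opt}}<z\le 2z_{\mathrm{opt}}$.

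## 3 Placing the joints

### 3.1 Portals

Let $S$ be a finite set of nondegenerate segments with rational endpoints. Its *lines* are their supporting lines. Its *sites* are the endpoints and, for every two nonparallel lines, the closest pair of points on them. Every site lies on a line. For a compact set $X$, put

$$\mu(X)=\Big(\min_{\text{sites }p}\ \max_{x\in X}|x-p|\Big)\Big(\min_{\text{lines }\ell}\ \max_{x\in X}\operatorname{dist}(x,\ell)\Big).$$

This quantity does not increase when $X$ shrinks or $S$ grows. It controls the cost of rounding $X$.

**Lemma 3.1** *Given a cube $U$ containing $S$ and rationals $\eta\in(0,1)$ and $\tau>0$, we can construct a set $W$ of rational portals, in time polynomial in $1/\eta$ and the bit length of the data, with the following property. There is a map $\psi:U\to W$ fixing the endpoints of $S$ such that, for all $a,b\in U$, the triangles $(a,b,\psi b)$ and $(a,\psi a,\psi b)$ have area $O(\eta\,\mu(ab)+\tau)$.*

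*Proof:* Let $\tau'=\tau/(1+\operatorname{diam}U)$, rounded down to a power of two that is at most $1$. Consider the coordinates of $x-p$ for each site $p$, and of $x-\pi_\ell(x)$ for each line $\ell$, where $\pi_\ell$ is the orthogonal projection onto $\ell$. For each of these rational affine functions $f$, take the hyperplanes $f=0$ and $f=\pm\tau'(1+\eta)^j$, $j\ge0$, until the range of $f$ on $U$ is covered. Let $W$ contain the endpoints of $S$ and one rational point from each face of their arrangement. Let $\psi$ fix the endpoints and send every other point to the representative of its face.

For every $p$ and $\ell$, the displacement $w=\psi x-x$ satisfies

$$|w|=O(\eta|x-p|+\tau'),\qquad |w_\perp|=O(\eta\operatorname{dist}(x,\ell)+\tau').$$

Let $R$ and $y$ be the two factors of $\mu(ab)$; both are at most $\operatorname{diam}U$. Each of our triangles is spanned by a displacement and a vector $v$ with $|v|=O(R+\tau')$ and $|v_\perp|=O(y+\tau')$. Now apply (2). □

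Far from the sites, lines that come close stay close.

**Lemma 3.2** *Suppose that all sites are at distance at least $\rho$ from $x_0$.*

*(a) If a point of a line $\ell'$ within $3\rho/4$ of $x_0$ is within $\sigma$ of a line $\ell$, then all points of $\ell'$ within $3\rho/4$ of $x_0$ are within $7\sigma$ of $\ell$.*

*(b) Let $\ell_1,\dots,\ell_m$ be lines such that each $\ell_{i+1}$ has a point within $\rho/2$ of $x_0$ and within $\sigma$ of $\ell_i$. Then all points of $\ell_m$ within $\rho/2$ of $x_0$ are within $28m\sigma$ of $\ell_1$.*

*Proof:* The distance to $\ell$ along $\ell'$ is either constant or of the form $\sqrt{h^2+c^2t^2}$, where $t$ is the distance from a site on $\ell'$. In the ball of (a), $t$ is at least $\rho/4$ and varies by at most $3\rho/2$. This proves (a). Part (b) is trivial if $28m\sigma\ge\rho$. Otherwise, project the point successively onto $\ell_{m-1},\dots,\ell_1$. By (a), each step has length at most $7\sigma$, and the point stays within $3\rho/4$ of $x_0$. □

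In the rest of this section, $S$ is the set of links of $P$, and $\delta=c\epsilon/(k+1)$ for a small constant $c$. We start from a polyline $Q$ with at most $k$ joints and a filling of area at most $z_{\mathrm{opt}}+\delta z$. We modify them $O(k+1)$ times. Each modification adds $O(\delta z)$ area, so the area always stays below $2z$. The aim is to make $\mu(s)/z$ polynomially bounded for every link $s$ of $Q$.

### 3.2 Removing spikes

Call a segment $s$ *$\kappa$-thin* if $|s|^2\le\kappa z$, or if $s$ lies within $\kappa z/|s|$ of a line of $P$. Subsegments inherit this property.

**Lemma 3.3** *With at most $k+1$ modifications and no increase in the number of joints, we can make every link of $Q$ be $O(n\delta^{-5})$-thin and of length $O(\delta^{-3}(\operatorname{diam}P+\sqrt z))$.*

*Proof:* We treat each original link once. The links that replace it will satisfy the claim, and all other links will only be shortened or removed.

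Let $s$ be what remains of the link being treated. Slice by the hyperplanes perpendicular to $s$. The arc from a point of $s$ ends earlier on $Q$, on $P$, or later on $Q$. Since arcs do not cross, these three types occupy three intervals of $s$, in this order. Let their lengths be $l_-,l_0,l_+$. By symmetry, assume $l_+\ge l_-$. Note that $l_0\le\operatorname{diam}P$, and put
$$m=\max\{l_0,\sqrt{z/\delta}\}.$$

If $l_+\le m/\delta^2$, we do nothing. Otherwise, by (1), the first $m$ units of the last interval contain a point $p$ whose arc has length at most $2z/m\le2\delta m$. Let $q$ be its other end. Discard the part of $D$ between this arc and $Q[p,q]$, and straighten the arc. This replaces $Q[p,q]$ by the segment $pq$ at cost at most $2z^2/m^2\le2\delta z$. If also $l_->m/\delta$, make the symmetric cut in the last $m$ units of the first interval. The remaining part of $s$ has length at most $3m$ after two cuts, and at most $3m/\delta$ after one.

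A cut increases the number of joints only if $q$ lies on a link adjacent to $s$, and then by one. In that case all arcs from the discarded part of $s$ end on the adjacent link. The distance between their ends decreases linearly from $|pq|$ to zero. Hence (1) gives $|pq|\le8z/l_+\le8\delta^2z/m$ for the first cut, and $|pq|\le8z/l_-\le8\delta z/m$ for the second. Deleting the joint $p$ therefore costs $O(\delta z)$ in either case, and it restores the count.

In all cases, the links replacing $s$ lie within $2z/m$ of a subsegment $s_0\subseteq s$ that contains the middle interval and has length at most $3m/\delta^2$. This gives the length bound. If $m=\sqrt{z/\delta}$, their squared lengths are $O(\delta^{-5}z)$.

Suppose instead that $m=l_0$. By (1), on at least half of the middle interval the arcs have length at most $4z/m$. At least a $1/n$ fraction of these arcs end on one link of $P$. So two points of $s_0$, at least $m/(4n)$ apart, are within $4z/m$ of its line $\ell$. By linear extrapolation, $s_0$ and the new links are within $O(n\delta^{-2}z/m)$ of $\ell$. They are thus $O(n\delta^{-4})$-thin. □

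### 3.3 Removing bumps

A thin link can still have large $\mu$ if it is short and far from all sites. We remove such links by comparison with a cone, as in the classical monotonicity formula for minimal surfaces. Put
$$K=2n^2\delta^{-1}(4/\delta)^5,\qquad \kappa_1=c_1K,\qquad \kappa=4K^2\kappa_1,$$
where $c_1$ is a large constant. After Lemma 3.3, all links are $\kappa_1$-thin.

**Lemma 3.4** *With at most $2k+1$ further modifications and no increase in the number of joints, we can ensure that $\mu(s)\le\kappa z$ for every link $s$. The new polyline lies in the convex hull of the old one.*

*Proof:* We keep all links $\kappa_1$-thin. Call a link *bad* if $\mu(s)>\kappa z$. Let $s$ be bad, let $x_0$ be an end of $s$, and let $\rho$ be the distance from $x_0$ to the nearest site. If $|s|\ge\rho/K$, thinness would give $\mu(s)\le(K+1)^2\kappa_1z\le\kappa z$. Hence $|s|<\rho/K$. Then $\mu(s)\le4\rho^2$, and so

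$$\rho^2>K^2\kappa_1z. \tag{3}$$

Slice by the distance from $x_0$. Put $r_1=2\rho/K$ and $r_2=\delta\rho/n^2$. For $r\in[r_1,\rho/2]$, the arcs at level $r$ divide $D$ into disks. Let $\Omega(r)$ be the one with $s$ on its boundary. Write $a(r)$ for its area and $\sigma(r)$ for the total length of the arcs on its boundary.

Following $\partial\Omega(r)$ from $s$, we see that its parts on $\partial D$ are all mapped into the ball of radius $r$. This ball contains no vertex of $P$. These parts are therefore subpaths of $Q$ and at most $n$ straight pieces of $P$, which we call *strands*. The disks $\Omega(r)$ grow with $r$, so (1) gives $a(r)\ge\int_{r_1}^r\sigma$.

Let $p$ and $q$ be the first and last points of $Q$ on $\partial\Omega(r)$. Let $\beta$ be the part of $\partial\Omega(r)$ between them that does not contain $s$. Either $\beta$ is a single arc, or it alternates between arcs and strands and contains all the strands.

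We now choose the radius. Some $r^*\in[\rho/4,\rho/2]$ has $\sigma(r^*)\le8z/\rho$. By Lemma 3.2(b), the strands of $\Omega(r^*)$ lie within $y=O(nz/\rho)$ of one line $\ell$. The same then holds for the strands of $\Omega(r)$ for all $r\le r_2$. Moreover, some $r\in[r_1,r_2]$ satisfies

$$5r\sigma(r)\le a(r)+\delta z. \tag{4}$$

Otherwise $F(r)=\delta z+\int_{r_1}^r\sigma$ would satisfy $F'>F/(5r)$ almost everywhere. This would give $F(r_2)\ge\delta z(r_2/r_1)^{1/5}=4z$, although $F\le3z$. Fix $r$ satisfying (4), and write $\sigma=\sigma(r)$. Then $\sigma\le Kz/\rho$.

Discard the part of $D$ between $\beta$ and $Q[p,q]$, which includes $\Omega(r)$. Replace $Q[p,q]$ by the segment $pq$. This removes at least the two joints of $s$ and adds two joints. Fill $\beta\cup pq$ by a cone, with its apex on a strand if there is one, and at $p$ otherwise. The cone over the arcs has area at most $r\sigma$. By (2), each strand contributes at most $4ry$, and $pq$ contributes at most $4r(\sigma+y)$. By (4), the total is at most
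$$5r\sigma+4(n+1)ry\le a(r)+O(\delta z).$$

It remains to examine the new link. If $\beta$ has a strand, then $pq$ is within $\sigma+y=O(Kz/\rho)$ of $\ell$ and within $2\rho$ of a site. It is thus $\kappa_1$-thin and not bad.

If $\beta$ is a single arc, then $|pq|\le Kz/\rho$, and $pq$ is thin by (3). If the number of joints has not dropped, then $p$ lies on the link that preceded $s$. That link had length at least $r-|s|\ge\rho/K>\sqrt{\kappa_1z}$. Being thin, it lay within $\kappa_1Kz/\rho$ of a line. Hence $\mu(pq)\le2(\kappa_1+1)Kz\le\kappa z$.

In every case, the number of joints plus the number of bad links decreases. □

**Theorem 3.5** *For fixed $d$, given $z$ with $z_{\mathrm{opt}}<z\le2z_{\mathrm{opt}}$, we can construct in time polynomial in $B$ and $1/\epsilon$ a set $V$ of rational points such that some $Q$ with at most $k$ joints, all in $V$, has $A(P,Q)\le(1+\epsilon)z_{\mathrm{opt}}$.*

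*Proof:* The polyline given by Lemmas 3.3 and 3.4 lies in a known cube of polynomial bit length. Apply Lemma 3.1 with $\eta=\delta/\kappa$ and $\tau=\delta z$, and let $V$ be the set of portals. Applying $\psi$ to the joints costs two triangles of area $O(\delta z)$ per link. The final area is $z_{\mathrm{opt}}+O((k+1)\delta z)$. □

In what follows, $S^*$ is the set of all nondegenerate segments with ends in $V$. Since $V$ contains the vertices of $P$, there is a near-optimal $Q$ such that all links of $PQ^{-1}$ belong to $S^*$.

## 4 Simplifying a planar polyline

### 4.1 The approximation scheme

In the plane, contractions of constant width suffice. The proof uses a noncrossing pairing, in the spirit of Nie's foldings [12].

**Lemma 4.1** *Given a planar set $S$ of segments and $\gamma>0$, we can construct a set $W$, in time polynomial in $N$, $1/\epsilon$, and the bit length of the data, with the following property. Every closed polyline $\Gamma$ with at most $N$ links, all from $S$, has a contraction with vertices in $W$, width at most $8$, size $O(N|W|)$, and cost at most $(1+\epsilon)A(\Gamma)+\gamma$.*

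*Proof:* For each site with abscissa $\xi$, draw the vertical *columns* $x=\xi$ and $x=\xi\pm\tau(1+\epsilon)^j$, $j\ge0$, until $S$ is covered. Let $W$ consist of the endpoints of $S$ and the intersections of its nonvertical segments with columns. Subdivide $\Gamma$ at the columns. Each link now lies in a column or spans a *slab* between consecutive columns.

Take a filling of area at most $A(\Gamma)+\gamma/4$. In each slab, use (1) to choose a vertical slice whose length, times the width of the slab, is at most the area of the filling over that slab. The arcs of these slices pair the nonvertical links without crossings.

Two paired links do not cross inside their slab, so they bound a possibly degenerate trapezoid. Their vertical distance is constant or proportional to $|x-\xi|$ for some site. Unless the slab is within $\tau$ of the abscissa of a site, this distance varies by a factor of at most $1+\epsilon$ in the slab. At the chosen slice, it is at most the length of the arc. The trapezoids in these slabs thus have total area at most $(1+\epsilon)A(\Gamma)+\gamma/2$. The other trapezoids have total area $O(\tau N|S|^2\operatorname{diam}S)$, and we choose $\tau$ to make this at most $\gamma/2$.

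Call a subpath *balanced* if it contains the partner of each of its nonvertical links. We claim that it starts and ends on the same column and reduces to its chord, with width at most $4$ and cost equal to the area of its trapezoids. This is clear for a vertex or a vertical link. For a concatenation of two balanced subpaths, reduce both and delete the middle vertex for free. Any other balanced subpath is $e\Gamma_0e'$, where $e,e'$ are paired and $\Gamma_0$ is balanced. Reduce $\Gamma_0$ and delete both joints, which sweeps the trapezoid of $e$ and $e'$. The claim and Lemma 2.1 complete the proof. □

Apply Lemma 4.1 to $S^*$ with $N=n+k$ and $\gamma=\epsilon z$, and run the algorithm of Lemma 2.2 with $M=8$. The result has cost $(1+O(\epsilon))z_{\mathrm{opt}}$. Rescaling $\epsilon$ gives the following.

**Theorem 4.2** *For any planar polyline $P$ with rational coordinates, a polyline $Q$ with the same endpoints, at most $k$ joints, and $A(P,Q)\le(1+\epsilon)z_{\mathrm{opt}}$ can be computed in time polynomial in $B$ and $1/\epsilon$, together with a filling that attains this bound.*

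### 4.2 Monotone polylines

Call a polyline *monotone* if its abscissa never decreases. It is the graph of a piecewise linear function, with vertical links at the jumps. For two monotone polylines with common endpoints, the homotopy area is $\int|f-g|$. Vertical segments give the upper bound, and (1) gives the lower bound.

**Lemma 4.3** *If $P$ is monotone and $PQ^{-1}$ has a filling of area $a$, there is a monotone $Q'$ with no more joints than $Q$ and $A(P,Q')\le a$.*

*Proof:* Let $P$ be the graph of $f$, and slice vertically. For almost every $x$ in its range, $P$ has just one point with abscissa $x$. The arc from this point therefore ends on $Q$, at a point $(x,g(x))$. By (1), $\int|f-g|\le a$.

As $x$ grows, $(x,g(x))$ advances along $Q$. So the graph of $g$ uses at most one piece of each link, and only of links directed to the right. Let $Q'$ be this graph, with vertical links inserted at its jumps and, if necessary, at its ends. At each insertion, $Q$ travels between two distinct points with equal abscissa. It does so using a vertical or leftward link, and different insertions correspond to different such links. Hence $Q'$ has no more links than $Q$. □

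Given the filling, one slice between each two consecutive vertex abscissas determines $Q'$. Thus, we obtain:

**Corollary 4.4** *Approximating a rational piecewise linear function in the $L_1$ norm by a monotone polyline with the same endpoints and at most $k$ free joints admits an FPTAS.*

### 4.3 Hardness

**Theorem 4.5** *Given $P$, $k$, and a rational $C$, deciding whether $z_{\mathrm{opt}}\le C$ is NP-hard. This holds even if $P$ is a simple monotone planar polyline, whether or not $Q$ is required to be monotone.*

*Proof:* We reduce from Subset Sum, with positive integers $a_1,\dots,a_k$ of sum $H$ and a target $a_0\le H$. Let $\theta=ck^{-3}$ for a small rational constant $c$, and put
$$\eta=\frac{\theta}{4H^2},\qquad w_i=\frac{\eta a_i}{2+\eta a_i}.$$
A subset with sum $s$ satisfies $1+\eta s\le\prod(1+\eta a_i)\le1+\eta(s+\frac14)$. So it is a solution if and only if its product lies in
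$$J=\big[\,1+\eta a_0,\ 1+\eta(a_0+\tfrac12)\,\big].$$

*Construction.* Let $g_0$ be the zigzag on $[-1,2k]$ that starts at $(-1,-1)$, has joints $(2i-1,(-1)^{i-1})$ for $1\le i\le k$, and ends at $(2k,0)$. Call $2i-1$ and $2i-1+w_i$ the *wells* of joint $i$. The wells and the even integers divide $[-1,2k]$ into intervals.

We define a function $\Phi$ on each of these intervals. On one contained in $[2i-2,2i]$, where $0\le i\le k$, let $\Phi''=(-1)^i$ on the outer quarters and $\Phi''=-(-1)^i$ on the middle half. Let $\Phi=\Phi'=0$ at both ends. Then $(-1)^i\Phi>0$ inside the interval. The function $\chi=\Phi''$ changes sign at $0,2,\dots,2k-2$.

Put $[\lambda_-,\lambda_+]=[1-\theta,1+\theta]$ for $x<2k-\frac12$, and $[\lambda_-,\lambda_+]=J$ for $x>2k-\frac12$. Define $f=\lambda_-g_0$ where $\chi g_0>0$, and $f=\lambda_+g_0$ elsewhere. Let $P$ be the graph of $f$, completed by vertical links to a polyline from $(-1,-1)$ to $(2k,0)$. Finally, let $C=-\int\chi f$.

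Let $g$ be continuous and piecewise linear, with slope changes $\Delta_i$ at abscissas $t_i$. Integration by parts gives

$$\int|f-g|\ \ge\ \int\chi(g-f)\ =\ C+\sum_i\Delta_i\Phi(t_i). \tag{5}$$

Equality holds if and only if $\chi(g-f)\ge0$ almost everywhere. This means that $g/g_0\ge\lambda_-$ where $\chi g_0>0$, and $g/g_0\le\lambda_+$ where $\chi g_0<0$.

Number the links from $0$ to $k$. Call $g$ *canonical* if it starts at $(-1,-1)$, link $i$ passes through $(2i,0)$ for every $i$, and every $t_i$ is a well of joint $i$. The absolute slope then starts at $1$. At joint $i$ it is multiplied by $(t_i-2i+2)/(2i-t_i)$, which is $1$ or $1+\eta a_i$ according to the well. Canonical polylines thus correspond to subsets. The ratio $g/g_0$ increases from $1$ to the product of the subset, which is at most $1+\theta$. A solution of Subset Sum therefore gives error exactly $C$.

*Converse.* Suppose that $z_{\mathrm{opt}}\le C$. Applying (5) to $g_0$ shows that $C\le\int|f-g_0|=O(\theta k)$. By Lemma 4.3, there is a minimizing sequence of monotone polylines $g$ with $\int|g-g_0|=O(\theta k)$.

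Over each link of $g_0$, such a $g$ is linear on an interval of length at least $1/(k+1)$. The corresponding line differs from that link by $O(\theta k^3)=O(c)$ in slope and height. The slopes of $g_0$ alternate between $1$ and $-1$, so these $k+1$ links of $g$ are distinct, and $g$ has no others. Hence $|t_i-(2i-1)|=O(c)$ and $(-1)^i\Delta_i\ge1$. By compactness, some $g$ with these properties has error at most $C$.

Every term $\Delta_i\Phi(t_i)$ in (5) is now nonnegative. So all these terms vanish, and equality holds. In particular, each $t_i$ is a well. At $0,2,\dots,2k-2$, the function $f$ is continuous and zero while $\chi$ changes sign, which forces $g$ to vanish there. Thus $g$ is canonical. Finally, $\chi g_0$ takes both signs on $(2k-\frac12,2k)$, so the product of the subset lies in $J$. □

## 5 Simplifying a polyline in space

Theorem 3.5 holds in every fixed dimension. Lemma 4.1 does not carry over, because a closed curve within a slicing hyperplane can now enclose area. We replace it by a statement in which the width depends on $\epsilon$. The required decomposition comes from a random shift, as in Arora's schemes [2], applied to a conformal parameter domain.

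We use the theorem of Douglas and Radó [11, Chapter II]. It states that every simple closed polyline $\Gamma$ in a Euclidean space bounds a map $u$ that is continuous on the closed unit disk, harmonic inside, and runs monotonically once along $\Gamma$ on the boundary, with energy $\frac12\iint|\nabla u|^2=A(\Gamma)$.

If $\Gamma$ is not simple, append two coordinates that run around a tiny convex polygon, apply the theorem, and project back; compare [5]. So for every closed $\Gamma$ and every $E>A(\Gamma)$, there is such a map of energy at most $E$. Its area is at most $E$, and it satisfies (1). Fix $\Gamma$, $E$, and $u$. Let $N$ be the number of links of $\Gamma$, and define $\mu$ from these links.

**Lemma 5.1** *If a path in the closed disk has length at most $w$, its image $X$ satisfies $\mu(X)=O(NE+w^2)$.*

*Proof:* Let $x_0\in X$ have distance $\rho$ from the nearest site. If $\rho\le8(w+\sqrt E)$, use $\mu(X)\le(\rho+w)^2$. Otherwise, choose $r\in[\rho/4,\rho/2]$ such that the image of the open disk meets the sphere of radius $r$ about $x_0$ in a set $\Sigma$ of length at most $\sigma=4E/\rho$. Note that $\sigma<r$ and $w<r$.

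The path lies in the closure of one component $\Omega$ of the part of the open disk where $|u-x_0|<r$. By the maximum principle, $\Omega$ is simply connected and $X$ lies in the convex hull of $Z=u(\partial\Omega)$. The set $Z$ is connected. It lies in the union of $\Sigma$ and the pieces of links of $\Gamma$ in the closed ball of radius $r$. It must meet one of these pieces, say $e$. Otherwise it would be a subset of the sphere with diameter at most $\sigma$, and its hull would miss $x_0$.

Join two pieces if they are within $2\sigma$ of each other, and let $G$ be the union of the pieces in the component of $e$. The distances from points of $Z$ to $G$ form an interval starting at $0$. Values in $(0,2\sigma]$ are attained only on $\Sigma$, so they have measure at most $\sigma$. Hence $Z$ is within $\sigma$ of $G$. By Lemma 3.2(b), $Z$ and its hull are within $O(N\sigma)$ of the line of $e$. Since $X$ is within $2\rho$ of a site, the claim follows. □

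**Lemma 5.2** *Let $R=pp'q'q$ be a quadrilateral with $|pq|,|p'q'|\le w$. Let $p_t,q_t$ parametrize $pp',qq'$ linearly for $0\le t\le1$, and put $h(t)=|(p'-p)\wedge(q_t-p_t)|$. Then $\max h=O(A(R)+w^2)$. For an integer $b\ge1$, the triangulation by the segments $p_{i/b}q_{i/b}$ and one diagonal in each resulting piece has area at most $(1+O(1/b))A(R)+O(w^2)$.*

*Proof:* Put $g=p'-p$. Since $h$ is the norm of an affine function, both its maximum and its Lipschitz constant are at most $h(0)+h(1)\le4\int_0^1h$. Also, $q'-q$ differs from $g$ by at most $2w$. The area of the triangulation is therefore within $O(w^2)$ of the trapezoid rule for $\int h$, which is at most $(1+O(1/b))\int h$.

It remains to show that $\int h\le A(R)+O(w^2)$. We have $h\le|g|w$, which suffices if $|g|\le4w$. Otherwise, slice any filling perpendicularly to $g$. For $2w/|g|<t<1-2w/|g|$, the arc from $q_t$ must end on $pp'$, so its length is at least $h(t)/|g|$. The level of $q_t$ advances at rate at least $|g|-2w$. Now (1) gives the inequality. □

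**Lemma 5.3** *For every integer $b\ge4$, $\Gamma$ has a contraction of width $O(b^3)$, size $b^{O(b)}N$, and cost at most $(1+O(1/b))E$. All its triangles lie in the convex hull of $\Gamma$ and have $\mu=O((N+b)E)$.*

*Proof:* Use the conformal coordinates $e^{2\pi i(x+iy)}$, with $x\in\mathbb R/\mathbb Z$ and $y\ge0$. They preserve energy.

*The grid.* Put $F(y)=\int_0^1|u_x|^2dx$. By averaging, choose $y_0\in[b,2b]$ and $y_j\in[b^{-j},2b^{-j}]$ for $j\ge1$ so that

$$F(y_0)\le 2E/b,\qquad \sum_{j\ge1}b^{-j}F(y_j)\le2E. \tag{6}$$

Let $\lambda(x,y)=\int_0^y|u_y(x,t)|\,dt$. The Cauchy–Schwarz inequality gives $\lambda(x,y)^2\le2y\int_0^y\sqrt{t/y}\,|u_y|^2dt$. Since the $y_j$ decrease geometrically,

$$\sum_{j\ge1}b^j\int_0^1\lambda(x,y_j)^2dx=O(E). \tag{7}$$

Choose $\alpha\in\mathbb R/\mathbb Z$ uniformly at random. In the strip $y_{j+1}\le y\le y_j$, draw a grid of mesh $h_j=b^{-j-2}$. Its vertical lines are at $\alpha+h_j\mathbb Z$. Its rows are the two boundaries of the strip and a translate of $h_j\mathbb Z$. We choose the translate so that $h_j\sum F(y)$ over the interior rows is at most $\int_{y_{j+1}}^{y_j}F$.

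The points $\alpha+b^{-j}\mathbb Z$ divide the circle into the intervals of *level* $j$. For such an interval $I=[x,x']$, consider the path that rises from $(x,0)$ to height $y_j$, crosses to $x'$, and descends to $(x',0)$. Let $L_I$ be its length. Let $C_I$ be the polyline through the images of its two ends and of the grid points of strip $j$ on it. By (6) and (7), the sum $X=\sum L_I^2$ over all levels $j\ge1$ has mean $O(E)$.

*Passing to a parent.* We obtain $C_I$ from the polylines of its $b$ children as follows:

1. Concatenate them, and cancel the retraced inner legs for free.
2. Straighten the two outer legs, of lengths at most $\lambda(x,y_{j+1})$ and $\lambda(x',y_{j+1})$.
3. On the row $y_{j+1}$, straighten the path between consecutive points of the grid of strip $j$.
4. Sweep the cells above $I$ row by row. Each row starts with a free insertion of a retraced cell side, and each cell takes one deletion and one insertion.

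At level $0$, we finish by straightening the top loop and cancelling the two legs. Every intermediate polyline has $O(b^3)$ vertices.

Charge $l^2/2$ for each straightening, where $l$ is the length of the underlying path. Charge $\frac14(l_1^2+l_2^2+l_3^2+l_4^2)$ for a cell whose sides have lengths $l_1,\dots,l_4$. These charges bound the costs. Let $Y$ be their sum over all levels.

By (7), step 2 contributes $O(E/b)$ to the mean of $Y$. By Cauchy–Schwarz and (6), step 3 and the top loop contribute at most $\sum_jh_jF(y_{j+1})+F(y_0)=O(E/b)$. Each cell side belongs to at most two cells of its strip. So Cauchy–Schwarz bounds the mean contribution of step 4 by
$$\tfrac12\iint\big(|u_x|^2+|u_y|^2\big)+\sum_jh_j\big(F(y_j)+F(y_{j+1})\big).$$
Thus $Y$ has mean at most $(1+O(1/b))E$.

Mark $N$ points of the circle at which $u$ passes through the successive vertices of $\Gamma$. For a large constant $c_2$, fix $\alpha$ so that no mark is an end of an interval and

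$$Y+c_2X/b\le(1+O(1/b))E. \tag{8}$$

*Making the construction small.* Choose a residue class modulo $b$ of the levels $j\ge1$ that contributes at most $X/b$ to $X$. Call its intervals *checkpoints*. At each checkpoint, straighten $C_I$ to its chord, and restore it when the parent needs it. This costs at most $X/b$ in total. The construction now splits into *blocks* of size $b^{O(b)}$. Each block derives the chord of a checkpoint, or the final $(v,v)$, from the chords of the checkpoints directly below.

The chord of a checkpoint without marks is a piece of a link of $\Gamma$, so we stop there and use rule 1. Otherwise, we stop at a common checkpoint level so deep that each interval has at most one mark. A marked interval at this level needs two links and one deletion. By continuity, these $N$ deletions cost at most $E/b$ if the level is deep enough.

The marked checkpoints split into $O(N)$ maximal chains $I_1\supset\dots\supset I_m$ whose members contain the same marks. The blocks of $I_1,\dots,I_{m-1}$ fill a quadrilateral $R$, bounded by the chords of $I_1$ and $I_m$ and two pieces of links of $\Gamma$. Their total cost is therefore at least $A(R)$. Replace them by the triangulation of Lemma 5.2, with $w=\max\{L_{I_1},L_{I_m}\}$. This triangulation can be swept with width $4$. The values $w^2$ sum to at most $X/b$.

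Only $O(N)$ blocks remain. We have contracted a subdivision of $\Gamma$ at cost at most $(1+O(1/b))Y+O(X/b)+E/b$. Now (8) and Lemma 2.1 give the stated cost, width, and size. The maximum principle places all triangles in the convex hull of $\Gamma$.

*Bounding $\mu$.* By (8), $Y=O(E)$ and $X=O(bE)$. So the vertices of each triangle in a block, and the ends of each checkpoint chord, lie on the image of a path of length $O(\sqrt{bE})$. The same holds for the $N$ deepest triangles if the last level is deep enough. Lemma 5.1 applies to all of these, since $\mu$ is unchanged by taking convex hulls. Triangles on a link have $\mu=0$.

Finally, consider a quadrilateral $R=pp'q'q$ as above. Let $\rho$ be the distance from $p$ to the nearest site, and put $l=|pp'|+2w$. If $l\le\rho/2$, the chord $pq$ is within $\mu(pq)/\rho$ of a line. By Lemma 3.2(a), all of $R$ is within seven times that distance, so $\mu(R)=O(\mu(pq))$. Otherwise, $R$ is within $3l$ of a site, and within $\min\{w,\max h/|pp'|\}$ of the line of the link containing $pp'$. Then $\mu(R)=O(\max h+w^2)=O(bE)$ by Lemma 5.2. □

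**Theorem 5.4** *Let $d$ be fixed. For any polyline $P$ in $\mathbb R^d$ with rational coordinates, a polyline $Q$ with the same endpoints, at most $k$ joints, and $A(P,Q)\le(1+\epsilon)z_{\mathrm{opt}}$ can be computed in time $2^{\mathrm{poly}(1/\epsilon)}B^{O(1/\epsilon^3)}$.*

*Proof:* Let $Q$ be given by Theorem 3.5. Apply Lemma 5.3 to $\Gamma=PQ^{-1}$ with $b=\lceil4/\epsilon\rceil$ and $E=(1+2\epsilon)z_{\mathrm{opt}}$. The contraction has size at most $T=b^{O(b)}(n+k)$. Its bounds on $\mu$ remain valid with respect to $S^*$, which contains the links of $\Gamma$ but does not depend on $Q$.

Apply Lemma 3.1 to $S^*$ with $\eta=\epsilon/(T(n+k+b))$ and $\tau=\epsilon z/T$. Since $\psi$ fixes the vertices of $\Gamma$, it turns the contraction into another contraction of $\Gamma$, with vertices in $W$.

A triangle, its rounded image, and the six triangles of Lemma 3.1 along its sides form a closed surface, so their oriented areas sum to zero. Rounding therefore increases the cost of each move by $O(\epsilon z/T)$. The algorithm of Lemma 2.2, with $M=O(b^3)$, thus finds a solution of cost $(1+O(\epsilon))z_{\mathrm{opt}}$. The size of $W$ is polynomial in $B$, $T$, and $1/\epsilon$. Rescaling $\epsilon$ completes the proof. □

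## 6 Concluding remarks

Planar minimum-area simplification with free joints is NP-hard and has an FPTAS. We have not tried to reduce the degree of the polynomial, which is large, and our running times depend on the bit length of the coordinates. A strongly polynomial or practical scheme would be of interest, as would a fully polynomial one in space.

Our output may cross itself even when the input does not. Cartographic applications often require a simple output, and our modifications do not preserve simplicity. They also rely on the filling being a disk, so they do not cover area measures based only on winding numbers, such as the symmetric difference of two regions. The $L_2$ version of the curve problem, also raised in [1], is not treated here.

## References

[1] B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, and T. Tokuyama, "Polyline fitting of planar points under min-sum criteria," *Internat. J. Comput. Geom. Appl.*, **16** (2006) 97–116.

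[2] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, **45** (1998) 753–782.

[3] G. Barequet and M. Sharir, "Filling gaps in the boundary of a polyhedron," *Comput. Aided Geom. Design*, **12** (1995) 207–229.

[4] P. Bose, S. Cabello, O. Cheong, J. Gudmundsson, M. van Kreveld, and B. Speckmann, "Area-preserving approximations of polygonal paths," *J. Discrete Algorithms*, **4** (2006) 554–566.

[5] L. Buchbinder, Y. Kou, B. Krishnamoorthy, and K. R. Vixie, "Existence of minimal homotopies for immersed planar curves," arXiv:2605.29474, 2026.

[6] E. W. Chambers and Y. Wang, "Measuring similarity between curves on 2-manifolds via homotopy area," *Proc. 29th Symp. Comput. Geom.*, 2013; arXiv:1303.7427.

[7] H.-C. Chang, B. T. Fasy, B. McCoy, D. L. Millman, and C. Wenk, "From curves to words and back again: Geometric computation of minimum-area homotopy," arXiv:2309.02383, 2023.

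[8] S. Daneshpajouh, M. Ghodsi, and A. Zarei, "Computing polygonal path simplification under area measures," *Graphical Models*, **74** (2012) 283–289.

[9] B. T. Fasy, S. Karakoç, and C. Wenk, "On minimum area homotopies of normal curves in the plane," arXiv:1707.02251, 2017.

[10] M. van de Kerkhof, I. Kostitsyna, M. Löffler, M. Mirzanezhad, and C. Wenk, "Global curve simplification," *Proc. 27th European Symp. Algorithms*, 2019; arXiv:1809.10269.

[11] H. B. Lawson, *Lectures on Minimal Submanifolds*, Vol. I, Publish or Perish, 1980.

[12] Z. Nie, "On the minimum area of null homotopies of curves traced twice," arXiv:1412.0101, 2014.

[13] M. Visvalingam and J. D. Whyatt, "Line generalisation by repeated elimination of points," *Cartographic J.*, **30** (1993) 46–51.
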